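\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\title{Anchored Bridge Sampling:\\Near-Minimax Rare-Event Estimation with Learned Warps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural bridge sampling estimates a small failure probability $p$ using a ladder of tilted distributions and learned warps. Its guarantee is asymptotic in the numbers of particles and MCMC steps, and gives a cost of order $\log^2(1/p)/\eps^2$ samples for relative error $\eps$. We give an estimator with a finite-sample guarantee in which rarity contributes only an additive $\log(1/p)$. Suppose the warp class has VC dimension $v$, and some member brings the failure distribution to squared Bhattacharyya overlap $1/D$ with the Gaussian reference. Then $O(\log(1/p)+vD\log(2D)+\sqrt v/\eps+(D-1)/\eps^2)$ samples suffice, training included. We need no bounds on density ratios and no smoothness, and we allow finitely many MCMC steps per sample. We also prove a lower bound against all adaptive methods with access to tilted samples, function values and gradients. For $\eps\ge p^{1/30}$, the bounds determine the minimax query complexity up to the factor $\log(2D)$ in one term.
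\end{abstract}

\section{Introduction}

Before an autonomous system is deployed, we would like to know how often it fails. Simulation can answer this question, but each run is expensive and a good system almost never fails. Let the simulation parameters $X$ have a known density $\rho_0$ on $\R^d$, with law $P_0$. Given a safety score $f$ and a threshold $\gamma$, the task is to estimate
\[
p:=P_0(f(X)\le\gamma)\in(0,1)
\]
to relative error $\eps$ with few calls to the simulator that computes $f$.

Sinha, O'Kelly, Tedrake and Duchi \cite{sinha} approach this task with \emph{neural bridge sampling}. They move $N$ particles along a ladder of $K$ tilted distributions, using $T$ MCMC steps per rung. A normalizing flow warps each rung towards a Gaussian, and bridge sampling compares consecutive rungs. Their main result (Proposition~1 there) holds in the limit of large $N$ and $T$. It gives $K\asymp\log(1/p)$ and a formula for the relative mean-square error, which is at most $2KD'/N$. Here $D'$ bounds the inverse squared Bhattacharyya coefficients of consecutive warped rungs. The resulting cost bound is
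\begin{equation}\label{eq:old}
O\big(TD'\log^2(1/p)/\eps^2\big).
\end{equation}

This result does not say how much learned warps can save, or how many simulations it takes to learn them. Even perfect warps leave a term of order $1/N$ in the error formula, and every particle still visits every rung. We answer both questions using a different arrangement, \emph{anchored bridge sampling}. Only two particles descend the ladder. At one rung, the anchor, we learn a reference density and a control variate, and a single bridge then gives the normalizing constant of that rung.

\paragraph{Contributions and outline}
Section~\ref{sec:approach} describes the estimator. Section~\ref{sec:analysis} bounds its error at finite $N$ and $T$. When the anchor is the failure distribution, its cost is
\begin{equation}\label{eq:new}
O\Big(T\Big[\log\frac1p+vD\log(2D)+\frac{\sqrt v}{\eps}+\frac{D-1}{\eps^2}\Big]\Big),
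\end{equation}
where $v$ measures the size of the warp class and $D\ge1$ the quality of its best member. When the anchor is $P_0$, the same theorem gives \eqref{eq:old} without $D'$. Section~\ref{sec:analysis} also shows that the better of these two choices is nearly minimax. Section~\ref{sec:examples} gives examples, and the appendices contain the proofs.

\subsection{Related Work}

\paragraph{Ladders and splitting}
Put $q=\log(1/p)$. With exact sampling, the last-particle method \cite{ghm} and the TPA algorithm \cite{hs} have cost $O(q^2/\eps^2)$. Our ladder subroutine combines the two and is not new. For energies in $\{0\}\cup[1,h]$, a line of work \cite{svv,huber,kolmogorov} achieves $O(q\log h/\eps^2)$. Guo, Liu, Yang, Yin and Zhang \cite{guo} recently showed that $\min\{q\log h,q^2\}/\eps^2$ is optimal when a sample reveals only its energy. We go below this barrier by using the sample locations and the known density $\rho_0$. Our lower bound extends the $q^2/\eps^2$ barrier to methods that have this information, and shows how good a warp class must be to escape it.

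\paragraph{Bridge sampling and learned proposals}
Bridge sampling is due to Bennett \cite{bennett} and to Meng and Wong \cite{mw}. Bridging to a fitted or warped reference is an established idea \cite{ms}, including with normalizing flows \cite{jia,wirnsberger,xing}. The closest finite-sample results are those of Micaletto \cite{micaletto} for bridge sampling and of Block and Shetty \cite{block} for sampling from a proposal alone. Both take the distributions as given, whereas we account for learning them. It is also known that fitting on one sample and correcting on another can beat the Monte Carlo rate, for instance when estimating the volume of a smooth set \cite{arias}. Our bounds cover arbitrary misspecified VC classes and are uniform in $p$.

\paragraph{Optimal learning rates}
Standard bounds for empirical risk minimization would put an extra logarithm in our error. We remove it by combining independently trained models, following Simon \cite{simon} and Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{maj}. Lemma~\ref{lem:pair} adapts the localization argument of \cite{maj} to misspecified classes, using offset symmetrization \cite{lrs}.

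\section{Proposed approach}\label{sec:approach}

We keep the exponential barriers of \cite{sinha}. With $H=\max\{f-\gamma,0\}$, let
\[
\rho_b=\rho_0e^{-bH}\quad(0\le b<\infty),\qquad \rho_\infty=\rho_0\,I\{H=0\},\qquad Z_b=\int\rho_b,
\]
and let $P_b$ have density $\rho_b/Z_b$. Thus $Z_0=1$ and $Z_\infty=p$. We fix an anchor $\beta\in[0,\infty]$ and write $\rho=\rho_\beta$ and $Z=Z_\beta$. We estimate $Z$ by a bridge and $p/Z$ by a ladder.

\paragraph{Draws}
An \emph{exact draw} at $b$ is an independent sample from $P_b$, together with its value of $f$. To approximate it, we take $T$ steps of a fixed $P_b$-invariant kernel $M_b$ from a current particle, at one simulator call per step. The relevant mixing error is
\[
\xi_T:=\sup_b\int\|M_b^T(x,\cdot)-P_b\|_{\rm TV}\,P_b(dx).
\]
This averages over stationary starting points, so it requires nothing of a cold start.

\paragraph{The ladder}
The routine $\mathrm{Ladder}(r,b,b')$ starts from $r\ge2$ particles $X_i$ at $b\le b'$. It assigns times $\tau_i=b+E_i/H(X_i)$, where the $E_i$ are fresh standard exponentials and $\tau_i=\infty$ if $H(X_i)=0$. If $\min_i\tau_i\ge b'$, it stops. Otherwise it moves to the rung $b\leftarrow\min_i\tau_i$, replaces the minimizing particle by a draw at this rung, and repeats. An approximate draw starts from the survivor of lowest index.

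\paragraph{Warps as densities}
A warp $W$ determines the density
\[
g_W(x)=(2\pi)^{-d/2}e^{-\|W(x)\|^2/2}\,|\det J_W(x)|.
\]
The Bhattacharyya coefficient $G(g,g')=\int\sqrt{gg'}$ is invariant under changes of variables. Hence $G(P_\beta,g_W)$ is the overlap of the warped anchor with the standard Gaussian.

We allow any class $\cG$ of probability densities that can be evaluated and sampled without the simulator. Its \emph{dimension} is the VC dimension of the subgraphs
\[
S(a,g):=\{(x,t)\in\R^d\times\R:\ t<ag(x)\},\qquad a\ge0,\ g\in\cG.
\]
The algorithm is given an integer upper bound $v\ge1$ on this dimension. We adopt the usual measurability conventions for empirical processes.

\paragraph{The bridge}
A \emph{lifted draw} is $(X,U\rho(X))$, where $X$ is a draw at $\beta$ and $U$ is uniform on $(0,1)$. For any density $g$ and any $a>0$, set
\[
\phi(a,g):=\frac1Z\int\min\{\rho,ag\},\qquad
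\psi(a,g):=\E_{Y\sim g}\min\Big\{1,\frac{\rho(Y)}{ag(Y)}\Big\}.
\]
Then $\phi(a,g)$ is the probability that a lifted draw lies in $S(a,g)$, and
\begin{equation}\label{eq:bridge}
Z\,\phi(a,g)=a\,\psi(a,g).
\end{equation}
Both $\phi$ and $\psi$ are means of $[0,1]$-valued variables, whatever the tails of $\rho/g$. The algorithm first finds $Z$ up to a constant factor. It then learns a multiple of a density that lies above most of $\rho$, which reduces the variance in estimating $\phi$. Finally it learns a control variate for $\psi$.

\paragraph{Algorithm 1 (Anchored bridge sampling)}
The inputs are $\beta$, $\cG$, $v$ and $N\ge2v$. The output $\hat p$ is the median of five independent runs of the following steps. Each batch of $N$ samples is used only once.
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Descend.} Run $\mathrm{Ladder}(2,0,\beta)$ from two independent samples of $P_0$. Make $6N$ successive draws at $\beta$, starting from the first of its final particles.

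\item \emph{Scale.} Take $N$ lifted draws and put $k=\lceil100v\log(eN/v)\rceil$. Call $(a,g)$ feasible if $g\in\cG$ and $S(a,g)$ contains at least $k$ of these draws. Choose a feasible $(a_1,g_1)$ with $a_1$ at most twice the infimum of feasible $a$. Compute sample means $\tilde\phi,\tilde\psi$ for $\phi(a_1,g_1),\psi(a_1,g_1)$ from $N$ new lifted draws and $N$ samples of $g_1$. Set $\kappa=16a_1\tilde\psi/\tilde\phi$. If this does not produce $\kappa\in(0,\infty)$, the run returns $0$.

\item \emph{Cover.} Twice, take $N$ lifted draws and choose $g\in\cG$ to maximize the number that lie in $S(\kappa,g)$. Let $\bar g$ be the average of the two densities. On $\{\bar g>0\}$, define $y=\min\{1,\rho/(2\kappa\bar g)\}$.

\item \emph{Regress.} Three times, take $N$ pairs $(Y_i,U_i)\sim\bar g\otimes\mathrm{Unif}(0,1)$. Among the functions $m=\min\{1,ag/(2\kappa\bar g)\}$ with $a\ge0$ and $g\in\cG$, minimize the number of $i$ for which
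\[
m(Y_i)-y(Y_i)\notin\big(-\sqrt{U_i},\sqrt{U_i}\,\big].
\]
Let $\hat m$ be the pointwise median of the three minimizers.

\item \emph{Bridge.} Take $N$ lifted draws, of which $B$ lie in $S(2\kappa,\bar g)$, and set $\hat\phi=(B+1)/(N+1)$. Take $N$ samples $Y_i\sim\bar g$ and put $\bar y=N^{-1}\sum_iy(Y_i)$. Let $\hat\psi$ be the projection onto $[0,2\bar y]$ of
\[
\int\hat m\,\bar g+\frac1N\sum_i\big(y(Y_i)-\hat m(Y_i)\big).
\]
Set $\hat Z=2\kappa\hat\psi/\hat\phi$.

\item \emph{Finish.} Run $\mathrm{Ladder}(N,\beta,\infty)$ from the remaining $N$ draws. If it makes $J$ replacements, return $\hat Z(1-1/N)^J$.
\end{enumerate}

As in \cite{sinha}, cost means simulator calls. The optimizations and the integral $\int\hat m\bar g$ need no calls beyond the listed samples. We make no claim about their running time.

\section{Performance analysis}\label{sec:analysis}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

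\begin{theorem}\label{thm:upper}
Let $f$ be measurable, let $\beta\in[0,\infty]$, and put $L=\log(Z_\beta/p)$. Suppose $\cG$ has dimension at most $v$ and contains some $g^\star$ with $G(P_\beta,g^\star)^{-2}\le D$. If $N\ge CvD\log(2D)$, then Algorithm~1 with exact draws satisfies
\begin{equation}\label{eq:mse}
\E\Big[\Big(\frac{\hat p}{p}-1\Big)^2\Big]\le C\Big(\frac{D-1+L}{N}+\frac{v}{N^2}\Big).
\end{equation}
In expectation it makes at most
\[
\bar n:=10\log(1/p)+5(6+L)N
\]
draws, and it makes at most $25N+10$ other simulator calls. With $T$ kernel steps per draw, the law of the whole execution is within $\bar n\,\xi_T$, in total variation, of its law under exact draws.
\end{theorem}

Appendices~\ref{app:ladder} and~\ref{app:upper} give the proof. The algorithm does not need to know $D$, $L$ or $p$. Our $D$ concerns the overlap of one rung with the reference, while $D'$ in \eqref{eq:old} concerns every pair of consecutive rungs. Three choices of anchor show how the results compare.

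\begin{itemize}
\item For $\beta=0$ and $\cG=\{\rho_0\}$, we have $v=D=1$ and $L=\log(1/p)$. This recovers the order of the bound $2KD'/N$, without $D'$, on every instance. This case is the known splitting rate.
\item The limiting last rung of \cite{sinha} gives the failure region probability at least $1/3$, so $L\le\log3$ there. With that anchor, the error is $O(D/N)$ and the number of draws is $O(N+K)$. The corresponding quantities in \cite{sinha} are $2KD'/N$ and $NK$.
\item For $\beta=\infty$ we have $L=0$. If $D=1$, the error is $O(v/N^2)$ uniformly in $p$.
\end{itemize}

\paragraph{Overall efficiency}
Take $\beta=\infty$ and $N\asymp vD\log(2D)+\sqrt v/\eps+(D-1)/\eps^2$, and choose $T$ so that $\bar n\xi_T\le1/100$. By Theorem~\ref{thm:upper} and Markov's inequality, with probability at least $9/10$ the algorithm attains relative error $\eps$ within the cost \eqref{eq:new}.

To see whether more can be saved, we grant a method exact draws at unit cost. A \emph{query} is either an exact draw at a chosen $b\in[0,\infty]$ or an evaluation at a chosen $x$. It returns the point, its value of $f$, and the gradient where that exists. Queries may be adaptive, and the method knows $P_0$ and $\cG$. Call $f$ \emph{admissible} if $p\ge e^{-q}$ and $G(P_\infty,g)^{-2}\le D$ for some $g\in\cG$. Let $n^\star(q,v,D,\eps)$ be the least $n$ such that, for every $P_0$ and every $\cG$ of dimension at most $v$, some method with at most $n$ queries achieves
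\[
\P(|\hat p/p-1|\le\eps)\ge9/10\quad\text{for all admissible }f.
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $q_0,v_0,\eps_0>0$ such that, for $q\ge q_0$, $v\ge v_0$, $D\ge1$ and $e^{-q/30}\le\eps\le\eps_0$,
\[
c\min\Big\{\frac{q^2}{\eps^2},\ vD+\frac{\sqrt v}{\eps}+\frac{D-1}{\eps^2}\Big\}
\le n^\star\le
C\min\Big\{\frac{q^2}{\eps^2},\ vD\log(2D)+\frac{\sqrt v}{\eps}+\frac{D-1}{\eps^2}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two sides agree up to constants when $D$ is bounded, and also when $v\log(2D)\le\eps^{-2}$. They never differ by more than a factor $O(\log q)$, because both minima equal $q^2/\eps^2$ once $D\ge q^2+1$. In particular, neither $(D-1)/N$ nor $v/N^2$ can be improved in \eqref{eq:mse}. If $D\gtrsim q^2$ or $vD\gtrsim q^2/\eps^2$, then warps and gradients give no worst-case gain over a plain ladder in this model.

\section{Examples}\label{sec:examples}

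In each example the anchor is $\beta=\infty$, and $F=\{f\le\gamma\}$ is the failure region.

\paragraph{Parametric failure regions}
Let $\mathcal A$ be a class of sets with VC dimension $w$. Then
\begin{equation}\label{eq:sets}
\cG_{\mathcal A}:=\{P_0(\cdot\mid A):A\in\mathcal A,\ P_0(A)>0\}\quad\text{has dimension at most }w+1.
\end{equation}
Indeed, points with $t<0$ belong to every subgraph. For $t\ge0$, membership means that $x\in A$ and $t<a'\rho_0(x)$, where $a'=a/P_0(A)$. In a shattered set, single out a point with the largest $t/\rho_0(x)$. Any subgraph containing it satisfies the second condition at all the other points, so $\mathcal A$ shatters their $x$-coordinates.

If $F\in\mathcal A$, then $D=1$, and $O(\log(1/p)+w+\sqrt w/\eps)$ draws and evaluations suffice. For example, the failure region in the synthetic problem of \cite{sinha} is a union of two quadrants. Taking $\mathcal A$ to be all such unions gives relative mean-square error $O(1/N^2)$, uniformly in the threshold.

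\paragraph{Affine warps}
Suppose $P_0$ is log-concave and $F$ is a union of $r$ convex sets. Let $\cG$ be the Gaussian densities. Their logarithms are quadratic, so $v=O(d^2)$. Some convex piece $F_1$ satisfies $P_\infty\ge P_0(\cdot\mid F_1)/r$, and this conditional law is log-concave. An isotropic log-concave density is at least $2^{-8d}$ on the centered ball of radius $1/9$ \cite[Theorem 5.14]{lv}. The Gaussian with the same mean and covariance therefore gives $D\le C_dr$, where $C_d$ depends only on $d$. For fixed $d$ and $r$, affine warps thus need only $O(\log(1/p)+\eps^{-2})$ draws and evaluations.

\paragraph{Arbitrary failure regions}
Fix any $P_0$ and any measurable $f$. Let $\mathcal A_N$ consist of the unions of cells in a grid of at most $\sqrt N$ cubes, where the grids become arbitrarily fine and exhaust $\R^d$. Then $v\le\sqrt N+1$, and $D\to1$ by regularity of $P_0$. With exact draws, \eqref{eq:mse} is therefore $o(1/N)$ on every instance.

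\section{Conclusion}

A warp class that fits one late rung reduces the cost of rarity from a factor $\log^2(1/p)$ to an additive $\log(1/p)$. The remaining cost depends on the dimension and the approximation error of the class, and Theorem~\ref{thm:lower} determines it up to a factor $\log(2D)$ in one term. We leave open whether that factor is necessary, and whether efficient training procedures can attain the same rates.

\section*{Broader Impact}

Cheaper estimates of failure rates can make safety testing more thorough. Our guarantees concern the simulated distribution $P_0$ and depend on the kernels mixing. They do not protect against a wrong model of the environment, or against a failure mode that the kernels cannot reach.

\appendix

\section{The ladder and finitely many MCMC steps}\label{app:ladder}

\begin{lemma}\label{lem:ladder}
Run $\mathrm{Ladder}(r,b,b')$ with exact draws, starting from independent samples of $P_b$. The values $\log(Z_b/Z_t)$ at its rungs $t$ form a Poisson process of rate $r$ on $[0,\log(Z_b/Z_{b'})]$. Given the rungs and removed indices so far, the survivors at rung $t$ are independent with law $P_t$. Likewise, the final particles are independent with law $P_{b'}$.
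\end{lemma}

\begin{proof}
The case $b=b'$ is trivial. For one particle and $b<t\le\infty$,
\[
\P(X\in dx,\ \tau\ge t)=\rho_t(x)\,dx/Z_b .
\]
Thus $\P(\tau\ge t)=Z_t/Z_b$, and $X$ has law $P_t$ given $\tau\ge t$. The function $t\mapsto Z_t$ is continuous and strictly decreasing on $[0,\infty]$, so there are almost surely no ties at finite times. Since $\P(\min_i\tau_i\ge t)=(Z_t/Z_b)^r$, the increment of $\log(1/Z_t)$ is exponential with rate $r$, stopped at the endpoint. Conditioning on the minimum $t$ and its index conditions each other particle separately on $\tau>t$. Conditioning on stopping conditions each particle separately on $\tau\ge b'$. After a replacement we again have $r$ independent samples of $P_t$, and induction completes the proof.
\end{proof}

By the lemma, Steps 0 and 5 of one run make on average at most $2\log(1/p)+6N+NL$ draws. Steps 1, 3 and 4 evaluate $f$ at $5N$ further points, and initialization uses two calls. This gives the counts in Theorem~\ref{thm:upper}.

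For finite $T$, couple the two executions maximally at each draw until they first differ. The probability that they ever differ is at most the expectation, under the exact execution, of
\[
\sum_{\text{draws}}\|M_b^T(x,\cdot)-P_b\|_{\rm TV},
\]
where $b$ is the rung of the draw and $x$ is its starting particle. Given that a draw occurs and given its rung, $x$ has law $P_b$. Indeed, $x$ is either a particle covered by Lemma~\ref{lem:ladder} or the preceding exact draw at the anchor. The expectation is therefore at most $\bar n\xi_T$.

\section{Performance analysis}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

It remains to prove \eqref{eq:mse}. For a class of sets, let $\Pi(n)$ be its largest number of traces on $n$ points. Sauer's lemma gives $\Pi(n)\le(e(1+n/v))^v$ when the VC dimension is at most $v$. We also use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}. If $\hat\mu$ is the empirical measure of $N$ independent samples of $\mu$, then
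\begin{equation}\label{eq:vc}
\P\Big(\exists S:\ \hat\mu(S)-\mu(S)>t\sqrt{\hat\mu(S)}\Big)\le4\,\Pi(2N)\,e^{-Nt^2/4}.
\end{equation}

The next lemma shows that two independently trained models seldom err at the same point.

\begin{lemma}\label{lem:pair}
Let $\mathcal S$ satisfy $\Pi(n)\le(e(1+2n/v))^v$ for all $n$, and let $\tau=\inf_{S\in\mathcal S}\mu(S)$. Let $\hat S$ minimize $\hat\mu$ over $\mathcal S$, and let $\hat S'$ be an independent copy of $\hat S$. Then
\[
\E\,\mu(\hat S\cap\hat S')\le8\tau+500\,v/N .
\]
\end{lemma}

\begin{proof}
Put $\eta=v/N$. We first show that every fixed set $R$ with $\mu(R)=w$ satisfies
\begin{equation}\label{eq:local}
\E\sup_{S\in\mathcal S}\big[\mu(S\cap R)-2\hat\mu(S\cap R)\big]\le3\eta+12\eta^{2/3}w^{1/3}.
\end{equation}
Introduce a second independent sample, and let $I_i,I_i'$ indicate membership of the two $i$th points in $S\cap R$. Apply Jensen's inequality and then swap each pair at random. This bounds the left side of \eqref{eq:local} by $N^{-1}\E\sup_SV_S$, where
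\[
V_S=\sum_{i=1}^N\Big[\tfrac32\sigma_i(I_i'-I_i)-\tfrac12(I_i+I_i')\Big]
\]
and the $\sigma_i$ are independent uniform signs. Since $(I_i'-I_i)^2\le I_i+I_i'$,
\[
\E_\sigma e^{\lambda V_S}\le\exp\Big[\Big(\frac{9\lambda^2}8-\frac\lambda2\Big)\sum_i(I_i+I_i')\Big]=1\qquad\text{for }\lambda=\frac49 .
\]
Hence $\E_\sigma\sup_SV_S\le\frac94\log\Pi(n_R)$, where $n_R$ counts the points of both samples that lie in $R$. As $\E n_R=2Nw$, concavity bounds the left side of \eqref{eq:local} by $\frac94\eta[1+\log(1+4w/\eta)]$. The inequality $\log(1+x)\le3x^{1/3}$ now gives \eqref{eq:local}.

Let $r(z)=\P(z\in\hat S)$ and $w_t=\mu(r>t)$. Apply \eqref{eq:local} to the deterministic set $R=\{r>t\}$. Since $\E\hat\mu(\hat S)\le\tau$,
\[
tw_t\le\E\,\mu(\hat S\cap R)\le2\tau+3\eta+12\eta^{2/3}w_t^{1/3}.
\]
Therefore $w_t\le(4\tau+6\eta)/t+\eta(24/t)^{3/2}$, and
\[
\E\,\mu(\hat S\cap\hat S')=\int r^2\,d\mu=\int_0^12tw_t\,dt\le8\tau+500\eta.\qedhere
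\]
\end{proof}

We now analyze one run. Write $\pi=\rho/Z$ and
\[
\delta=\frac{D-1}N+\frac v{N^2}.
\]
If the constant in the condition on $N$ is large enough, then $N\ge vD$ and $k\le N/(4D)$. Considering $D\le2$ and $D>2$ separately shows that $(D/N)^2\le4\delta$. We call an event \emph{negligible} if its probability is at most $C(D/N)^2$. Since $k\ge100\log(eN)$, probabilities of order $e^{-k/32}$ or $e^{-cN/D}$ are negligible.

By the Cauchy--Schwarz inequality and the definition of $D$,
\begin{equation}\label{eq:overlap}
\phi(Z,g^\star)=\int\min\{\pi,g^\star\}\ge\frac1{2D},\qquad
\int\big(\sqrt\pi-\sqrt{g^\star}\big)^2\le2(D-1).
\end{equation}
Outside a negligible event, a batch of $N$ lifted draws has two properties.
\begin{itemize}
\item[(a)] At least $N/(4D)\ge k$ of the draws lie in $S(Z,g^\star)$.
\item[(b)] If $g\in\cG$ and $S(a,g)$ contains $j\ge k$ of the draws, then $\phi(a,g)\ge j/(2N)$.
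\end{itemize}
Property (a) follows from \eqref{eq:overlap} and Chernoff's bound. Property (b) follows from \eqref{eq:vc} with $t^2=k/(4N)$, because $4\Pi(2N)e^{-k/16}\le4e^{3k/100-k/16}\le4e^{-k/32}$.

\paragraph{Step 1}
By (a), the pair $(Z,g^\star)$ is feasible. By (b), every feasible pair has $a/Z\ge\phi(a,g)\ge k/(2N)$. So the infimum is positive, the choice is possible, and $a_1\le2Z$. Identity \eqref{eq:bridge} then gives $\psi(a_1,g_1)\ge k/(4N)$. By Chernoff's bound, $\tilde\phi$ and $\tilde\psi$ are within a factor of two of their means outside a negligible event. Consequently
\begin{equation}\label{eq:kappa}
4Z\le\kappa\le64Z .
\end{equation}
In analyzing Steps 2--4, we condition on an outcome of Step 1 that satisfies \eqref{eq:kappa}.

\paragraph{Step 2}
Write $\phi=\phi(2\kappa,\bar g)$ and $\psi=\psi(2\kappa,\bar g)=\int y\bar g$. The set $S(2\kappa,\bar g)$ contains both selected subgraphs. Each of these contains at least as many of its training points as $S(Z,g^\star)$ does. By (a), (b) and \eqref{eq:bridge}, outside a negligible event,
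\begin{equation}\label{eq:floor}
\phi\ge\frac1{8D},\qquad\psi\ge\frac1{1024D}.
\end{equation}
Where $\pi>4g^\star$, we have $\pi\le4(\sqrt\pi-\sqrt{g^\star})^2$. Thus \eqref{eq:overlap} and \eqref{eq:kappa} give
\[
1-\phi(\kappa,g^\star)\le\int(\pi-4g^\star)_+\le8(D-1).
\]
Lemma~\ref{lem:pair}, applied to the complements of the sets $S(\kappa,g)$, yields
\begin{equation}\label{eq:miss}
\E(1-\phi)\le C(D-1+v/N).
\end{equation}

\paragraph{Step 3}
Condition also on $\bar g$. Under $\bar g\otimes\mathrm{Unif}(0,1)$, the error set
\[
S_m=\{(x,u):m(x)-y(x)\notin(-\sqrt u,\sqrt u\,]\}
\]
has probability $\int(m-y)^2\bar g$. For any real $t$, we have $m(x)\le t$ exactly when $t\ge1$ or $(x,2\kappa\bar g(x)t)\notin S(a,g)$. So membership of a given point in $S_m$ is determined by membership of two fixed points in $S(a,g)$, and Lemma~\ref{lem:pair} applies.

The choice $a=0$ has error $\int y^2\bar g\le\psi$. For the choice $(a,g)=(Z,g^\star)$, the inequality $|m-y|\le2|\sqrt m-\sqrt y|$ gives
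\[
\int(m-y)^2\bar g\le\frac{2Z}{\kappa}\int\big(\sqrt\pi-\sqrt{g^\star}\big)^2\le D-1 .
\]
If the median of three numbers lies outside an interval, then at least two of the numbers do. Summing the bound of Lemma~\ref{lem:pair} over the three pairs, we obtain
\begin{equation}\label{eq:reg}
\E\int(\hat m-y)^2\bar g\le C\big(\min\{\psi,D-1\}+v/N\big).
\end{equation}

\paragraph{Step 4}
We use the truncated loss $\ell(z)=\min\{1,(z-1)^2\}$ for $z\ge0$. It satisfies
\begin{equation}\label{eq:loss}
\ell(1/z)\le4\ell(z),\qquad\ell(zz')\le5\big(\ell(z)+\ell(z')\big).
\end{equation}
For the first bound, separate the cases $|z-1|\ge1/2$ and $|z-1|<1/2$. For the second, we may assume $z'\le2$, and then $|zz'-1|\le2|z-1|+|z'-1|$.

Fix $\bar g$ satisfying \eqref{eq:floor}. Given $\hat m$, the estimate of $\psi$ before projection is unbiased, with variance at most $N^{-1}\int(\hat m-y)^2\bar g$. Projection can increase its error only if $\bar y<\psi/2$. That event has probability at most $e^{-N\psi/8}$ and is negligible. By \eqref{eq:reg},
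\[
\E\,\ell(\hat\psi/\psi)\le C\,\frac{\min\{\psi,D-1\}+v/N}{N\psi^2}+C\delta\le C\delta .
\]
For $D\le2$, the last step uses $\psi\ge c$. For $D>2$, the fraction is at most $C(D/N+vD^2/N^2)\le CD/N$.

Since $B$ is binomial with parameters $N$ and $\phi$,
\[
\E(\hat\phi/\phi-1)^2=\frac{N\phi(1-\phi)+(1-\phi)^2}{(N+1)^2\phi^2}\le\frac{CD(1-\phi)}N .
\]
Averaging over the $\bar g$ that satisfy \eqref{eq:floor} gives at most $C\delta$. Here we use \eqref{eq:miss} if $D\le2$, and $1-\phi\le1$ otherwise. Now $\hat Z/Z=(\hat\psi/\psi)(\phi/\hat\phi)$. Applying \eqref{eq:loss} and adding the negligible events, we find that unconditionally
\begin{equation}\label{eq:zloss}
\E\,\ell(\hat Z/Z)\le C\delta,
\end{equation}
where $\hat Z=0$ for a run that stops in Step 1.

We also need a bound that holds when training fails. Given any outcome of Steps 1--3 with $\phi>0$, the estimates $\hat\psi$ and $\hat\phi$ are independent, and
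\[
\E\hat\psi\le2\psi,\qquad\E\frac1{\hat\phi}=\frac{1-(1-\phi)^{N+1}}\phi\le\frac1\phi .
\]
If $\phi=0$, then $\hat Z=0$ almost surely. By \eqref{eq:bridge}, $\E\hat Z\le2Z$ in every case.

\paragraph{Step 5 and the median}
By Lemma~\ref{lem:ladder}, $J$ is Poisson with mean $NL$, and it is independent of $\hat Z$. So $(1-1/N)^J$ has mean $e^{-L}=p/Z$ and relative variance $e^{L/N}-1$. Also $\min\{1,e^{L/N}-1\}\le2L/N$. Let $A\ge0$ be the output of one run divided by $p$. By \eqref{eq:loss} and \eqref{eq:zloss},
\[
\E A\le2,\qquad \zeta:=\E\,\ell(A)\le C(\delta+L/N).
\]
For $t\ge1$, it follows that $\P(|A-1|>t)\le\min\{\zeta,2/t\}$. The median of five runs deviates by more than $t$ only if three of the runs do. Hence
\[
\E(\hat p/p-1)^2\le10\int_0^\infty2t\,\P(|A-1|>t)^3\,dt
\le10\zeta+20\int_1^\infty t\min\{\zeta,2/t\}^3\,dt\le130\zeta .
\]
This proves \eqref{eq:mse}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

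For the upper bound, exact draws make the initial descent unnecessary. Apply Theorem~\ref{thm:upper} either with $\beta=\infty$, or with $\beta=0$, the class $\{\rho_0\}$ and $N\asymp q/\eps^2$. In the second case, stop after $Cq^2/\eps^2$ queries. Markov's inequality controls both the error and the chance of stopping early.

For the lower bound, put $Q=q^2/\eps^2$. We prove three inequalities:
\begin{align}
n^\star&\ge c\min\{\sqrt v/\eps,\ \eps^{-2}\},\label{eq:l1}\\
n^\star&\ge c\min\{Q,\ (D-1)/\eps^2\},\label{eq:l2}\\
n^\star&\ge c\min\{Q,\ vD\}.\label{eq:l3}
\end{align}
They suffice, because $\sqrt v/\eps>\eps^{-2}$ implies $\sqrt v/\eps<v$. Since $n^\star$ is nondecreasing in $D$, we may assume $D\le Q$.

In every construction, $\gamma=0$, $P_0$ is uniform on $[0,1)$, and $f$ is constant on the interiors of equal cells. At cell endpoints we set $f=2$, a value used nowhere else. Gradients, endpoints and positions within cells then carry no information, so we treat a query as returning a cell and its value.

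\paragraph{Small holes}
Let $c_0$ be a small constant and $h_0\ge100$ a large one. For $h_0\le h\le(c_0/(4\eps))^2$, take $M=\lceil c_0\sqrt h/\eps\rceil$ cells. Make each cell a hole independently with probability
\[
u=h/M\le\eps\sqrt h/c_0\le1/4 .
\]
Set $f=1$ on the holes and $f=0$ on the other cells. With probability at least $0.99$ there are at most $2h$ holes, and then $p\ge1-2u\ge1/2$.

Suppose a method with $n\le M/400$ queries succeeds on every such $f$ with at most $2h$ holes. On these instances, rejection sampling from $P_0$ simulates a draw with at most two evaluations on average. Stopping the simulation before it exceeds $M/2$ evaluations gives a method that uses only evaluations and succeeds with probability at least $0.88$.

Given its transcript, the number of holes among the unseen cells is binomial with variance at least $3h/8$. Each value therefore has probability at most $C/\sqrt h$. Success confines this number to an interval of length $2\eps M$, which contains at most $2c_0\sqrt h+2$ integers. For suitable $c_0$ and $h_0$, success thus has probability at most $1/2$, a contradiction. Hence $n\ge c\sqrt h/\eps$.

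To obtain \eqref{eq:l1}, take $h=\min\{(v-1)/2,(c_0/(4\eps))^2\}$. Let $\mathcal A$ consist of the complements of unions of at most $2h$ cells. By \eqref{eq:sets}, $\cG_{\mathcal A}$ has dimension at most $v$, and it contains $P_\infty$.

To obtain \eqref{eq:l2} for $D\le2$, take $\cG=\{\rho_0\}$ and $\sqrt h=c_0(D-1)/(4\eps)$. The instances are admissible because
\[
G(P_\infty,\rho_0)^2=p\ge1-(D-1)/2\ge1/D .
\]
If this $h$ is below $h_0$, then $(D-1)/\eps^2\le C/\eps$, and \eqref{eq:l1} already applies.

\paragraph{A hidden ladder}
The remaining cases use two energy distributions that are close at every tilt, the principle behind the lower bounds of \cite{kolmogorov,guo}. Let $m=\lfloor q\rfloor-2$. For labels $j=0,\dots,m$ and $\theta\in[1,2]$, define
\[
H_j=2^{-j}-2^{-m},\qquad w_{\theta,b}(j)\propto e^{-\theta j-bH_j},\qquad w_\theta=w_{\theta,0}.
\]
We compare $\theta_0=1$ with $\theta_1=1+20\eps/m$, taking $\eps_0\le1/100$. The mean label under $w_\theta$ lies in $[0,1]$. So $|\partial_\theta\log w_\theta(j)|\le m$ for all $j$, and $\partial_\theta\log w_\theta(m)\le-m/2$. Thus
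\begin{equation}\label{eq:sep}
e^{10\eps}\le\frac{w_{\theta_0}(m)}{w_{\theta_1}(m)}\le e^{20\eps},\qquad
3e^{-q}\le w_{\theta_i}(m)\le e^{3-q}\quad(i=0,1).
\end{equation}

For finite $b$, the ratio $w_{\theta,b}(j+1)/w_{\theta,b}(j)$ equals $\exp(-\theta+b2^{-j-1})$. It is at least $e$ when $b2^{-j-1}\ge3$, and at most $e^{-1/2}$ when $b2^{-j-1}\le1/2$. At most three values of $j$ fall between these cases. The weights therefore decay geometrically away from a block of at most four labels, and the label has variance at most $C$. In this exponential family, the KL divergence is at most $(\theta_1-\theta_0)^2/2$ times the largest variance. Hence
\begin{equation}\label{eq:kl}
D_{\rm KL}(w_{\theta_0,b}\,\|\,w_{\theta_1,b})\le C/Q\qquad\text{for all }b\in[0,\infty],
\end{equation}
where at $b=\infty$ both laws are the point mass at $m$.

Take $M=\lfloor e^{5q/4}\rfloor$ cells. For $\theta\in\{\theta_0,\theta_1\}$, label them uniformly at random so that $M_j=\lfloor Mw_\theta(j)\rfloor$ cells have label $j\ge1$ and the remaining $M_0$ have label $0$. Set $f=H_j$ on cells with label $j$. Also \emph{mark} a uniformly random set of $\lceil M_m/D\rceil$ cells with label $m$. We let queries reveal marks, which can only help the method. Below, $o(\cdot)$ refers to $q\to\infty$, uniformly in the other parameters. Since $\eps\ge e^{-q/30}$,
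\[
M_m\asymp e^{q/4}\asymp M^{1/5},\qquad Q^2=o(M_m),\qquad M_j=Mw_\theta(j)\big(1+O(1/M_m)\big).
\]
In particular, the relative rounding errors are $o(\eps)$.

Consider a method with $n\le Q$ queries. We may assume that it never evaluates a cell it has already seen. Compare its transcript with that of the following \emph{idealized experiment}. A draw at $b$ returns a uniform unseen cell with an independent label from $w_{\theta,b}$. An evaluation returns an independent label from $w_\theta$. A cell with label $m$ is marked independently with probability $1/D$.

In the true experiment, given any history, the remaining labels and marks are arranged uniformly on the unseen cells. A draw with label $j$ repeats a cell with probability at most $n/M_j\le n/M_m$, and otherwise it returns a uniform unseen cell. Rounding and the removal of seen cells change the law of the label and mark by $O(n/M_m)$ in total variation. The two transcripts are therefore within $O(n^2/M_m)=o(1)$ of each other. By \eqref{eq:kl}, the chain rule and Pinsker's inequality, the true transcripts under $\theta_0$ and $\theta_1$ are within
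\begin{equation}\label{eq:tv}
C\sqrt{n/Q}+o(1)
\end{equation}
in total variation. On the other hand, if the two failure probabilities have ratio at least $1+4\eps$, a successful method forces this distance to be at least $0.8$. It remains to construct classes $\cG$ that make the instances admissible.

\paragraph{A known part of the failure region}
To prove \eqref{eq:l2} for $D\ge2$, add $s=\lceil Mw_{\theta_0}(m)/(D-1)\rceil$ cells at known positions, with $f=0$ on them. Let $\cG$ contain only the uniform density on these cells. Its squared overlap with $P_\infty$ is $s/(s+M_m)\ge1/D$, and $p=(M_m+s)/(M+s)\ge e^{-q}$. Since $s\le Mw_{\theta_0}(m)+1$, \eqref{eq:sep} shows that the two values of $p$ have ratio at least $1+4\eps$.

A draw at $b$ lands in the added cells with odds $s/\sum_jM_je^{-bH_j}\le C/D$. The logarithms of these odds under $\theta_0$ and $\theta_1$ differ by $O(\eps)$, because this holds for each $\log M_j$. The indicator of landing there thus contributes at most $C\eps^2/D$ to the KL divergence. Otherwise the draw comes from the hidden ladder, and the preceding comparison applies. Evaluations in the added cells reveal nothing. The bound \eqref{eq:tv} becomes $C\sqrt{n(1/Q+\eps^2/D)}+o(1)$, which proves \eqref{eq:l2}.

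\paragraph{An unknown part of the failure region}
To prove \eqref{eq:l3}, return to the hidden ladder without added cells. Suppose $n\le c\min\{Q,vD\}$ with $c$ small, so that \eqref{eq:tv} is at most $0.1$. The uniform density on the marked set has squared overlap at least $1/D$ with $P_\infty$, but the family of all possible marked sets has large VC dimension. We replace it by a random subfamily, in the spirit of Newman's sampling argument \cite{newman}.

Put $r=\lceil100n/D\rceil$. For each $\theta_i$, sample a list of $M^{r+1}$ independent uniform sets of cells, each of size $\lceil M_m/D\rceil$. Let $s=O(M^{1/5})$ be the larger of the two sizes. We claim that with probability $1-o(1)$, the lists have the following properties.
\begin{itemize}
\item[(i)] Any two listed sets share at most $4r+5$ cells.
\item[(ii)] Let $S^+,S^-$ be disjoint sets of cells with $|S^+|\le r$ and $|S^+\cup S^-|\le n$. In each list, the fraction of sets that contain $S^+$ and avoid $S^-$ is at least $0.9$ times its expectation.
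\end{itemize}
For (i), a given pair shares $4r+6$ cells with probability at most $(s^2/M)^{4r+6}\le M^{-2r-3}$, and there are at most $2M^{2r+2}$ pairs. For (ii), a nonzero expected fraction is at least $M^{-r}(1-ns/M)\ge M^{-r}/2$. The expected count is then at least $M/2$, so Chernoff's bound gives failure probability at most $e^{-M/400}$. There are only $(2M+1)^n=e^{o(M)}$ pairs $(S^+,S^-)$ to consider. This proves the claim.

Fix such lists, and let $\mathcal A$ be their union. If $\mathcal A$ shatters $V$ cells, then two distinct members share at least $V-1$ cells. By (i) and \eqref{eq:sets}, $\cG_{\mathcal A}$ has dimension at most $4r+7$. This is at most $v$ when $c$ is small and $v_0$ is large.

Now modify each prior. Choose the marked set uniformly from its list, and keep the conditional law of the labels given the marked set. Every resulting instance is admissible for $\cG_{\mathcal A}$. By \eqref{eq:sep}, the two failure probabilities have ratio at least $1+4\eps$.

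Fix the method's internal randomness, including the positions within cells. Consider a transcript whose marked cells form $S^+$ and whose unmarked cells form $S^-$. Given the marked set, the transcript has probability zero unless that set contains $S^+$ and avoids $S^-$. By symmetry under permutations of the unseen cells, it has the same probability for all sets that do. So by (ii), the modification multiplies the probability of any transcript with at most $r$ marked cells by at least $0.9$.

In the idealized experiment, the expected number of marks seen is at most $n/D$. Under the original prior, more than $r$ marks are therefore seen with probability at most $0.01+o(1)\le0.02$. Each modified transcript law is thus within $0.12$ of the original one. The two modified laws are within $0.12+0.1+0.12<0.8$ of each other, so the method cannot succeed on both. This proves \eqref{eq:l3} and completes the proof.\qed

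\end{document}
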